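# Repeated learning-testing on a vanishing fraction of the data: the prediction error of ridge-penalized and gradient fits in high dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how many observations are needed to estimate the prediction error of a model fitted to $n$ observations, when the number of covariates is at most proportional to $n$. The covariates and response are sub-Gaussian, and their joint distribution is otherwise unrestricted. The fit is either a convex M-estimate with a fixed ridge penalty, the loss or its derivative being Lipschitz, or the result of a fixed number of Lipschitz gradient-type steps. Error is measured by a continuous function of polynomial growth.

For every $\varepsilon>0$ there is a $c>0$ such that an extrapolated learning-testing estimate which sees only $n^{1-c}$ observations has limiting mean absolute error at most $\varepsilon$. Hence $m$ observations suffice for uniform consistency whenever $\log m/\log n\to1$. For ridge-penalized least-squares, $L^1$ and logistic regression this condition is also necessary, whatever method is used. For least squares the best $c$ has order $1/\log(1/\varepsilon)$. For other losses we give no explicit value of $c$.

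*Some key words:* Bias correction; Cross-validation; High-dimensional regression; Learning curve; Minimax estimation; Repeated learning-testing method.

## 1. INTRODUCTION

Burman (1989) studied inexpensive substitutes for ordinary cross-validation. These fit a model to learning sets smaller than the full sample, and then correct for the missing observations. His bias formula for corrected repeated learning-testing suggests that, in a fixed smooth model, the learning sets could be very small. But its constant grows with the number of parameters, and when that number is comparable to $n$ the correction can fail even with nine tenths of the data in the learning set. How small can the learning sets be in that case, with the best possible correction?

Existing high-dimensional substitutes for cross-validation start from a fit to all $n$ observations (Rahnama Rad & Maleki, 2020; Nobel, LeJeune & Candès, 2024). Extrapolation from small fits is widely practised, but rests on an assumed shape for the learning curve (Cortes et al., 1994; Viering & Loog, 2023). Limiting formulae for the curve are available under models such as normal covariates, and involve unknown population quantities (Loureiro et al., 2021).

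The closest work is that of Kong & Valiant (2017, 2018). With fewer observations than covariates, they estimate the covariance spectrum and the error of the best linear predictor. The latter is done for squared error and for a logistic model with normal covariates, and corresponds to an infinite learning sample. For ridge least squares with normal covariates, their estimates could be combined with random matrix formulae to treat finite $n$, so that special case of our results is close to theirs. Our lower bound also follows their idea of matching spectral moments.

Here we estimate the error of the fit to $n$ observations itself. We allow nonquadratic and nondifferentiable losses, and any sub-Gaussian distribution with $O(n)$ covariates. No model for the response or independence among covariates is assumed, and no limiting formula for the learning curve is used. We know of no earlier result showing that $o(n)$ observations suffice in this generality.

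Section 2 describes the fitting rules and the method, and § 3 discusses the number of observations required. Section 4 contains two exact calculations and § 5 our conclusions. The theorems are stated in § 6 and proved in the Appendix.

## 2. THE EXTRAPOLATED LEARNING-TESTING METHOD

### 2·1. *General description*

The observations $Z_i=(X_i,Y_i)$ are independent, with common distribution $F$ on $R^d\times R$. Fix $K\ge2$. Let $\mathscr F_n$ consist of all $F$ for which $d\le Kn$ and

$$E\exp\{(a^TX)^2/K^2\}\le2\quad(\|a\|=1),\qquad E\exp(Y^2/K^2)\le2. \tag{2·1}$$

The covariates need not be centred and their covariance matrix may be singular. Write $T(z,F_n)$ for the loss at $z=(x,y)$ of the model fitted to $Z_1,\dots,Z_n$. As in Burman (1989), the target is

$$s_n=\int T(z,F_n)\,dF(z).$$

We consider two kinds of fit. In both, $\phi$ denotes a continuous function bounded in absolute value by a polynomial.

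A *penalized M-estimate* has $T(z,F_n)=\phi(y,x^T\hat\theta)$, where $\hat\theta$ minimizes

$$n^{-1}\sum_{i=1}^n\ell(Y_i,X_i^T\theta)+\tfrac12\lambda\|\theta\|^2. \tag{2·2}$$

Here $\lambda>0$ is fixed, $\ell(y,u)$ is convex in $u$, and either $\ell$ or $\partial\ell/\partial u$ is Lipschitz in $(y,u)$.

An *iteration* assigns to any finite sample $S$ the vectors

$$\theta_t(S)=w_t+\sum_{s<t}a_{ts}\theta_s(S)+n^{-1}\sum_{i\in S}X_i\,\psi_t\{Y_i,X_i^T\theta_1(S),\dots,X_i^T\theta_{t-1}(S)\} \tag{2·3}$$

for $t=1,\dots,q$, and the loss

$$T(z,S)=\phi\{y,x^T\theta_1(S),\dots,x^T\theta_q(S)\}.$$

The number $q$, the scalars $a_{ts}$ and the functions $\psi_t,\phi$ do not depend on $n$ or $d$. The starting vectors $w_t$ are known and nonrandom, with $\|w_t\|\le K$. Taking $S$ to be the whole sample gives $T(z,F_n)$. The divisor in (2·3) is the target size $n$, whatever the size of $S$.

We call the iteration *Lipschitz* if the $\psi_t$ are Lipschitz, and *polynomial* if the $\psi_t$ and $\phi$ are polynomials. A *first-order rule* is a penalized M-estimate or a Lipschitz iteration. Related iterations are studied by Celentano, Montanari & Wu (2020).

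*Example 1: Ridge regression.* Take $\ell(y,u)=\frac12(y-u)^2$ and $\phi(y,u)=(y-u)^2$.

*Example 2: $L^1$ regression and classification.* The choice $\ell=\phi=|y-u|$ is the penalized form of Burman's third example. Huber and quantile losses are also allowed. For labels $\pm1$, multiply $X$ by the label, which leaves (2·1) unchanged. Then $\ell=\log(1+e^{-u})$ gives logistic regression and $\ell=(1-u)_+$ gives the support vector machine.

*Example 3: A neural network.* Consider one hidden layer of fixed width, with fixed output weights and an activation function whose first two derivatives are bounded. Train the hidden weights by a fixed number of gradient steps on Huber's loss, from bounded starting vectors. Listing the successive weight vectors of all hidden units gives a Lipschitz iteration, although the criterion is not convex.

### 2·2. *Construction of the estimate*

Suppose that only $m\le n$ observations are to be used. They may be part of the final sample or a separate pilot sample.

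First replace the rule by a polynomial iteration $\tilde T$ whose loss at sample size $n$ is close to that of the rule. Theorem 6·1 shows that this can be done for all $F\in\mathscr F_n$ at once, with degrees that do not grow with $n$ or $d$. For a sample $S_k$ of size $k$,

$$p(k)=E\tilde T(Z,S_k)$$

is then exactly a polynomial in $k$. Here $Z$ is an independent observation. The degree is at most some $R\ge1$ that does not depend on $n$ or $F$.

Next put $h=\lfloor m/(2R)\rfloor$, assuming $m\ge2R$, and order the $m$ observations at random. For $j=0,\dots,R$, run the polynomial iteration on the first $jh$ observations, and average its loss over the last $\lceil m/2\rceil$. Repeat for $v\ge1$ random orderings, and let $\mathrm{LT}_j$ be the mean of the $v$ results. The extrapolated learning-testing estimate is

$$\mathrm{ELT}=\sum_{j=0}^R\pi_j\,\mathrm{LT}_j,\qquad \pi_j=\prod_{i\ne j}\frac{n-ih}{jh-ih}. \tag{2·4}$$

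By Lagrange's formula, $E(\mathrm{ELT})=p(n)$. For fixed $\tilde T$ and $v$ the calculation takes $O(md)$ arithmetic operations.

Extrapolation in sample size with alternating weights goes back to Good & Toulmin (1956); see also Orlitsky, Suresh & Wu (2016). Polynomial approximation of iterations is used by Bayati, Lelarge & Montanari (2015) for matrices with independent entries.

## 3. THE NUMBER OF OBSERVATIONS REQUIRED

Since $h\ge m/(4R)$, the weights satisfy

$$\sum_j|\pi_j|\le\frac{(2n/h)^R}{R!}\le(8en/m)^R. \tag{3·1}$$

The standard deviation of each $\mathrm{LT}_j$ decreases as a power of $m$. Extrapolation is therefore stable when $n/m$ is a small enough power of $n$. In particular $m$ may be $o(d)$ when $d$ is proportional to $n$.

To compare this with other methods, define

$$e(n,m)=\inf_{\hat s}\sup_{F\in\mathscr F_n}E|\hat s-s_n|,$$

the infimum being over all estimates, possibly randomized, based on $Z_1,\dots,Z_m$. For ridge regression and for penalized $L^1$ and logistic regression, each evaluated by its own loss, we prove that

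$$e(n,m)\to0\quad\text{if and only if}\quad \log m/\log n\to1. \tag{3·2}$$

Sufficiency holds for every first-order rule. Thus $n/(\log n)^{100}$ observations are enough for consistency, whereas in the three cases named $n^{0\cdot99}$ are not.

Necessity already holds for normal covariates whose covariance eigenvalues lie in $[1,3/2]$. It also applies to a method that holds all $n$ observations but reads only $m$ of them, in any sequentially chosen order, since those it reads are independent draws from $F$.

For ridge regression we have a bound at every sample size. It shows that any fixed fraction of the data gives an error decreasing as a power of $n$.

## 4. SOME EXACT CALCULATIONS

The first calculation shows why a new correction is needed. Let $X\sim N(0,I_d)$ and let $Y$ be an independent random sign. From $k$ observations fit $\hat\theta=k^{-1}\sum X_iY_i$, and use squared error. The expected prediction and training errors are

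$$1+d/k,\qquad 1-d/k+d(d+1)/k^2.$$

Burman's corrected estimate $\mathrm{LT}^*$ equals the full-sample training error plus $k/n$ times the mean difference between the test and training errors of the small fits. Hence

$$E(\mathrm{LT}^*-s_n)=-\frac{n-k}{k}\,\frac{d(d+1)}{n^2},$$

which has the form of his (2·5). When $d=n$ we have $E(s_n)=2$. The bias is then about $-1/9$ for $k=9n/10$, and about $-9$ for $k=n/10$.

Now keep the divisor $n$, as in (2·3). For any $F\in\mathscr F_n$, with $\mu=E(XY)$ and $\Sigma=E(XX^T)$,

$$p(k)=E(Y^2)-\frac{2k}{n}\|\mu\|^2+\frac{k(k-1)}{n^2}\mu^T\Sigma\mu+\frac{k}{n^2}E(Y^2X^T\Sigma X).$$

So (2·4) with $R=2$ is exactly unbiased for $E(s_n)$.

The second calculation shows that keeping the divisor $n$ is not enough without the polynomial replacement. Take $d=1$, $X=1$, $\lambda=1$ and $\ell=\phi=|y-u|$, and restrict the sum in (2·2) to $k$ observations. Compare $Y\equiv\frac12$ with $Y$ equally likely to be $\frac14$ or $\frac34$. For every $k\le n/4$, both give $\hat\theta=k/n$ and prediction error $\frac12-k/n$. At $k=n$ the first gives error zero and the second at least $\frac14$. The initial part of this learning curve therefore does not determine its end.

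## 5. CONCLUSIONS

For first-order rules and sub-Gaussian data with $O(n)$ covariates, consistent validation can cost less than reading the data once. The same is true of choosing among finitely many penalties or losses, so that only the chosen model need be fitted to the whole sample. A pilot sample of size $n^{1-o(1)}$ can predict the performance of the completed study. In the three regression problems of (3·2), the exponent cannot be reduced.

These results concern what is possible in large samples. For nonquadratic losses we have not bounded $R$, and the sample sizes needed may be very large. We do not claim an error of order $n^{-1/2}$. Lasso penalties, a ridge parameter tending to zero and the discontinuous misclassification loss are not covered.

## 6. SOME TECHNICAL RESULTS

Throughout, $K$ and the rule are fixed. For a polynomial iteration $\tilde T$ write $\tilde s_k=\int\tilde T(z,S_k)\,dF(z)$, where $S_k=\{Z_1,\dots,Z_k\}$.

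THEOREM 6·1. *For every first-order rule and every $\varepsilon>0$ there are a polynomial iteration $\tilde T$ and an integer $R\ge1$ such that:*

(a) $\limsup_n\sup_{F\in\mathscr F_n}E|T(Z,F_n)-\tilde T(Z,S_n)|\le\varepsilon$;

(b) *for each $n$ and $F\in\mathscr F_n$, $p(k)=E(\tilde s_k)$ is a polynomial in $k$ of degree at most $R$;*

(c) *uniformly in $k\le n$ and $F\in\mathscr F_n$, $E\{\tilde T(Z,S_k)^2\}=O(1)$ and $\operatorname{var}(\tilde s_k)=O(n^{-2/3})$.*

THEOREM 6·2. *With $\tilde T$ and $R$ as in Theorem 6·1, let $c=1/(4R+4)$ and $m=\lceil n^{1-c}\rceil$. For any number of repeats,*

$$\limsup_{n\to\infty}\sup_{F\in\mathscr F_n}E|\mathrm{ELT}-s_n|\le\varepsilon.$$

For least squares, gradient descent is itself a polynomial iteration and the constants can be followed.

THEOREM 6·3. *In Example 1 there is a constant $C=C(K,\lambda)$ such that, for all $1\le m\le n$,*

$$e(n,m)\le C\exp\left\{-\frac{\log m}{C\log(2n/m)}\right\}.$$

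The lower bound must exclude trivial losses. Let $\xi(y)$ be a measurable subgradient of $\ell(y,\cdot)$ at zero, and put

$$\rho(y,u)=\ell(y,u)-\ell(y,0)-u\xi(y)\ge0.$$

Call a penalized M-estimate *nondegenerate* if there is a distribution of $Y$ satisfying (2·1) for which $\sigma^2=E\{\xi(Y)^2\}>0$ and, as $u\to0$,

$$\begin{gathered}E\rho(Y,u)=\tfrac12bu^2+O(|u|^3),\qquad E\{\rho(Y,u)^2\}=O(|u|^3),\\ E\phi(Y,u)=b_0+b_1u+\tfrac12b_2u^2+O(|u|^3),\end{gathered} \tag{6·1}$$

with $b>0$ and $b_2\ne0$. Ridge regression and logistic regression with $\phi=\ell$ satisfy this by Taylor expansion, taking $Y\sim N(0,1)$. So does $L^1$ regression with $\phi=\ell$ and the same $Y$, since then $\rho=2(|u|-|y|)_+1(yu>0)$ for $y\ne0$.

THEOREM 6·4. *For every nondegenerate penalized M-estimate there is a constant $C$ such that, for all $0<c<1$,*

$$\liminf_{n\to\infty}e(n,\lfloor n^{1-c}\rfloor)\ge e^{-C/c}.$$

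*This remains true if $X$ is restricted to be centred normal with covariance eigenvalues in $[1,3/2]$, and $Y$ to be independent of $X$.*

COROLLARY 6·5. (a) *For a first-order rule, $\log m/\log n\to1$ implies $e(n,m)\to0$, and this is achieved with $o(nd)$ arithmetic operations. For a nondegenerate penalized M-estimate, $e(n,m)\to0$ only if $\log m/\log n\to1$.*

(b) *Given a fixed finite list of first-order rules and $\log m/\log n\to1$, one can choose a rule from $m$ observations so that its value of $s_n$ exceeds the smallest in the list by $o(1)$ in mean, uniformly over $\mathscr F_n$.*

(c) *In Example 1, for $0<c<1$, every limit point of $e(n,\lfloor n^{1-c}\rfloor)$ lies between $e^{-C/c}$ and $Ce^{-1/(Cc)}$, where $C=C(K,\lambda)$.*

## APPENDIX

### *Preliminaries*

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the $L^p$ norm. Constants $C$ may change from line to line. Until the proof of Theorem 6·4, all bounds are uniform in $F\in\mathscr F_n$ and in the size $k\le n$ of the sample $S$.

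Each calculation involves at most $2n$ observations. Let $\mathbf X$ and $\mathbf Y$ be their design matrix and response vector, and put

$$M=1+n^{-1/2}(\|\mathbf X\|+\|\mathbf Y\|).$$

For a unit vector $a$, (2·1) gives $\mathrm{pr}(\|\mathbf Xa\|^2>K^2nt)\le4^ne^{-nt}$, and similarly for $\mathbf Y$. The unit sphere has a $\frac12$-net of at most $5^{Kn}$ points. Hence, for some $M_0=M_0(K)$,

$$\mathrm{pr}(M^2>M_0^2t)\le e^{-nt}\quad(t\ge1),\qquad\|M\|_p\le C(1+p/n)^{1/2}. \tag{A·1}$$

We shall often use

$$\Big\|n^{-1}\sum X_iu_i\Big\|\le M\Big(n^{-1}\sum u_i^2\Big)^{1/2},\qquad\|X_i\|\le Mn^{1/2}. \tag{A·2}$$

Also, if a random vector $a$ is independent of $X_0$, then $\|a^TX_0\|_p\le Cp^{1/2}\|a\|_p$.

### *Differences of all orders*

The difficulty in Theorem 6·1 is that a polynomial can magnify a small error made at an earlier step. We must control such errors in every $L^p$, including at observations used in the fit. We do so with seminorms modelled on those of the Malliavin calculus (Nualart, 2006).

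A *vector statistic* is a symmetric function $\theta(S)\in R^d$ of a finite sample. A *scalar statistic* is a real function $u(z;S)$, symmetric in $S$. Both may depend on $n$ and $d$. For a set $A$ of $r$ further observations define

$$D_Af(S)=\sum_{B\subset A}(-1)^{r-|B|}f(S\cup B),$$

so that $f(S\cup A)=\sum_{B\subset A}D_Bf(S)$. For integers $r\ge0$ and $p\ge1$ let

$$[f]_{r,p}=\limsup_{n\to\infty}\ \sup_{F\in\mathscr F_n}\ \sup_{|S|\le n}\ n^{r/2}\|D_Af(S)\|_p.$$

Scalar statistics are evaluated at $z=Z_0$, and $Z_0$ and the members of $S$ and $A$ are independent draws from $F$.

Let $\mathscr D$ be the space of statistics for which all these seminorms are finite. Convergence in $\mathscr D$ means convergence in each seminorm. The vectors $w_t$, the scalar constants and the scalar $y$ belong to $\mathscr D$. Define

$$\mathscr Au(S)=n^{-1}\sum_{j\in S}X_ju(Z_j;S\setminus j),$$

$$\mathscr B_0\theta(z;S)=x^T\theta(S),\qquad\mathscr B_1\theta(z;S)=x^T\theta(S\cup z).$$

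Then (2·3) becomes

$$\begin{gathered}\theta_t=w_t+\sum_{s<t}a_{ts}\theta_s+\mathscr A\psi_t(y,\mathscr B_1\theta_1,\dots,\mathscr B_1\theta_{t-1}),\\ T=\phi(y,\mathscr B_0\theta_1,\dots,\mathscr B_0\theta_q).\end{gathered} \tag{A·3}$$

LEMMA A1. (a) *The maps $\mathscr A,\mathscr B_0,\mathscr B_1$ and multiplication of scalar statistics preserve $\mathscr D$ and are continuous.*

(b) *Let $V$ be a fixed finite list of scalar statistics in $\mathscr D$. Let $g$ be smooth, with $g$ and each derivative of polynomial growth. Put*

$$U=\max_{B\subset A}\|V(Z_0;S\cup B)\|,\qquad G_r(t)=\max_{|\alpha|\le r}\sup_{\|x\|\le t}|\partial^\alpha g(x)|.$$

*Then $g(V)\in\mathscr D$ and, with $C$ not depending on $g$,*

$$[g(V)]_{r,p}\le C\limsup_n\sup_{F,|S|\le n}\|G_r(U)\|_{2p}. \tag{A·4}$$

*Proof.* Separating the observations in $S$ from those in $A$ gives

$$D_A\mathscr Au(S)=n^{-1}\sum_{j\in S}X_jD_Au(Z_j;S\setminus j)+n^{-1}\sum_{j\in A}X_jD_{A\setminus j}u(Z_j;S).$$

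By (A·1), (A·2) and the inequalities of Hölder and Minkowski,

$$[\mathscr Au]_{r,p}\le C([u]_{r,2p}+r[u]_{r-1,2p}),$$

the last term being absent if $r=0$.

Independence of $X_0$ gives $[\mathscr B_0\theta]_{r,p}\le C[\theta]_{r,p}$. Further,

$$D_A\mathscr B_1\theta(Z_0;S)=X_0^TD_A\theta(S)+X_0^TD_{A\cup Z_0}\theta(S).$$

In the last term the extra difference offsets the factor $n^{1/2}$ in the bound for $\|X_0\|$. Thus

$$[\mathscr B_1\theta]_{r,p}\le C([\theta]_{r,p}+[\theta]_{r+1,2p}).$$

For products,

$$D_A(uu')=\sum_{B\cup B'=A}(D_Bu)(D_{B'}u').$$

Since $|B|+|B'|\ge r$, Hölder's inequality bounds $[uu']_{r,p}$ by a finite sum of products of seminorms. This proves (a).

For (b), define on $[0,1]^r$ the multilinear interpolant

$$\hat V(t)=\sum_{B\subset A}D_BV\prod_{j\in B}t_j.$$

It is a convex combination of the values $V(Z_0;S\cup B)$, so $\|\hat V\|\le U$. Also

$$\sup_t\|\partial_B\hat V(t)\|\le\sum_{B'\supset B}\|D_{B'}V\|,$$

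which is $O(n^{-|B|/2})$ in every $L^p$.

Now $D_Ag(V)$ is the integral of $\partial_1\cdots\partial_r\,g(\hat V)$ over the cube. By the chain rule, the integrand is a sum over partitions $\{B_1,\dots,B_l\}$ of $A$. Each term is the $l$th derivative of $g$ at $\hat V$ applied to $\partial_{B_1}\hat V,\dots,\partial_{B_l}\hat V$. As $\sum|B_i|=r$, Hölder's inequality gives (A·4). Its right side is finite because $U$ has bounded moments. ∎

Call a smooth function $g$ *regular* if there are constants $C,\beta$ such that $\sup|\partial^\alpha g|\le C\beta^{|\alpha|}$ for all $\alpha\ne0$.

Every Lipschitz function $g$ on $R^l$ is a uniform limit of regular functions. To see this, take a Schwartz function $\chi$ with integral one and compactly supported Fourier transform, and let $\chi_\eta=\eta^{-l}\chi(\cdot/\eta)$. Then $|g*\chi_\eta-g|\le C\eta$. Regularity of $g*\chi_\eta$ follows by putting one derivative on $g$ and using Bernstein's inequality $\int|\partial^\alpha\chi_\eta|\le\beta^{|\alpha|}\int|\chi_\eta|$, where $\beta$ depends on $\eta$.

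LEMMA A2. *Consider an iteration with regular $\psi_t$. Let $V$ be the argument of one of the $\psi_t$, or of $\phi$, in* (A·3). *If $g$ is regular and $P_N$ is its Taylor polynomial of degree $N$ at zero, then $P_N(V)\to g(V)$ in $\mathscr D$.*

*Proof.* By Lemma A1 and induction, all the $\theta_t$ and the components of $V$ lie in $\mathscr D$. We first show that, for every fixed $\kappa>0$,

$$E\{e^{\kappa U}1(M\le M_0)\}=O(1). \tag{A·5}$$

Fix $B\subset A$ and put $S'=S\cup B$. On $\{M\le M_0\}$, (A·2) and the Lipschitz property give $\|\theta_t(S')\|\le C$ by induction. Let

$$\delta_t=\theta_t(S'\cup Z_0)-\theta_t(S'),\qquad W=1+|Y_0|+\sum_s|X_0^T\theta_s(S')|.$$

Subtracting the two recursions gives, on the same event,

$$\|\delta_t\|\le C\sum_{s<t}\|\delta_s\|+Cn^{-1}\|X_0\|\Big(W+\|X_0\|\sum_{s<t}\|\delta_s\|\Big).$$

Hence $\|\delta_t\|\le Cn^{-1/2}W$, and so $\|V(Z_0;S')\|\le CW$.

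Conditionally on $S'$, and on the event $\{\max_t\|\theta_t(S')\|\le C\}$, the variable $W$ is a finite sum of uniformly sub-Gaussian variables. Summing over the $2^r$ sets $B$ proves (A·5).

For $|\alpha|\le r\le N$, Taylor's theorem and the inequality $x^j/j!\le2^{-j}e^{2x}$ for $x\ge0$ give

$$|\partial^\alpha(g-P_N)(x)|\le C2^{-N}e^{C\|x\|},$$

with $C$ not depending on $N$. Apply (A·4) to $g-P_N$. By (A·5), the event $\{M\le M_0\}$ contributes at most $C2^{-N}$.

On its complement, use the fact that for fixed $N$ the function $G_r$ has polynomial growth. Since $U$ has bounded moments and $\mathrm{pr}(M>M_0)\le e^{-n}$, this contribution vanishes as $n\to\infty$. Thus $[g(V)-P_N(V)]_{r,p}\le C2^{-N}$. ∎

### *Proof of Theorem 6·1*

For (a), we make four replacements. Each changes the loss by an arbitrarily small amount in the sense of (a).

*Step 1.* By (A·1) and (A·2), the vectors of a Lipschitz iteration have bounded moments of all orders. So does $\hat\theta$. Indeed, comparing (2·2) at $\hat\theta$ and at zero gives

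$$\|\hat\theta\|\le2\|g_n\|/\lambda,\qquad g_n=n^{-1}\sum\xi(Y_i)X_i, \tag{A·6}$$

and $|\xi(y)|\le C(1+|y|)$. Thus the argument of $\phi$ has bounded moments of all orders. By truncating $\phi$ outside a large ball and smoothing, we may suppose that $\phi$ is bounded and Lipschitz.

*Step 2.* We replace a penalized M-estimate by a Lipschitz iteration. If $\ell$ is Lipschitz, replace it by its average over $[u-\eta,u+\eta]$. The new loss is convex in $u$, and its derivative

$$\{\ell(y,u+\eta)-\ell(y,u-\eta)\}/(2\eta)$$

is Lipschitz. The criterion changes uniformly by $O(\eta)$, so by strong convexity $\hat\theta$ changes by $O(\eta^{1/2})$.

We may therefore suppose that $\partial\ell/\partial u$ has a Lipschitz constant $L$. Gradient descent from zero with step $\tau=(\lambda+LM_0^2)^{-1}$ is a Lipschitz iteration. On $\{M\le M_0\}$ it satisfies

$$\|\theta_q-\hat\theta\|\le(1-\tau\lambda)^q\|\hat\theta\|\le C(1-\tau\lambda)^q. \tag{A·7}$$

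The complementary event contributes $O(e^{-n})$, because $\phi$ is bounded. Take $q$ large.

*Step 3.* Replace each $\psi_t$ and $\phi$ by a regular function within uniform distance $\eta$. By (A·2), induction and the Lipschitz property of the original functions, $\theta_t$ changes by at most $C\eta M^{2t}$. The mean change in the loss is $O(\eta)$.

*Step 4.* Replace the regular functions by Taylor polynomials in the order $\phi,\psi_q,\psi_{q-1},\dots,\psi_1$. Lemma A2 deals with $\phi$.

When $\psi_t$ is reached, its argument $V$ is still computed from regular functions, while all later functions are fixed polynomials. By Lemma A2, $P_N(V)\to\psi_t(V)$ in $\mathscr D$. By (A·3) and Lemma A1(a), the final loss is a continuous function of this statistic. For large $N$ it therefore changes arbitrarily little in $[\cdot]_{0,1}$. After these $q+1$ substitutions we have (a).

For (b), induction in (2·3) shows that $\tilde T(z,S)$ is a finite sum of terms

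$$\sum_{i_1,\dots,i_l\in S}H(z,Z_{i_1},\dots,Z_{i_l}),$$

with polynomial kernels $H$ not depending on $S$. The number $l$ is bounded by some $R$ determined by $q$ and the degrees. Group the indices according to which of them coincide. A pattern with $j$ distinct indices contributes to the expectation a multiple of $k(k-1)\cdots(k-j+1)$, with a coefficient not depending on $k$. This proves (b).

For (c), the second moment bound holds because $\tilde T\in\mathscr D$. For the variance we use a leave-one-out expansion, of the kind used by El Karoui et al. (2013).

Write $\zeta\prec n^{-\beta}$ if $\|\zeta\|_p=O(n^{\eta-\beta})$ for every $p$ and every $\eta>0$. Such bounds can be added and multiplied. They are preserved by a maximum over at most $n$ identically distributed variables.

Let $\delta_t=\theta_t(S\cup Z_0)-\theta_t(S)$ for the polynomial iteration. Let $V_{tj}$ be the argument of $\psi_t$ at observation $j$ in the fit to $S$. Let $\kappa_t$ be the value of $\psi_t$ at $Z_0$ in the fit to $S\cup Z_0$. Since $\theta_t$ and $\mathscr B_1\theta_t$ belong to $\mathscr D$,

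$$\|\theta_t(S)\|+|\kappa_t|+\max_{j\in S}\|V_{tj}\|\prec1,\qquad\|\delta_t\|+\max_{j\in S}|X_j^T\delta_t|\prec n^{-1/2}.$$

Expanding $\psi_t$ about $V_{tj}$ gives

$$\delta_t=\sum_{s<t}(a_{ts}I+H_{ts})\delta_s+n^{-1}\kappa_tX_0+e_t,\qquad H_{ts}=n^{-1}\sum_{j\in S}(\partial_s\psi_t)(V_{tj})X_jX_j^T,$$

where $\partial_s$ refers to the argument $x^T\theta_s$. The matrices $H_{ts}$ depend only on $S$, and $\|H_{ts}\|\prec1$. The largest Taylor remainder is $\prec n^{-1}$, so (A·2) gives $\|e_t\|\prec n^{-1}$.

Solving the recursion, we find

$$\delta_t=n^{-1}\sum_{s\le t}\kappa_sJ_{ts}X_0+e_t',$$

where $J_{ts}$ depends only on $S$, $\|J_{ts}\|\prec1$ and $\|e_t'\|\prec n^{-1}$. If $a$ depends only on $S$ and $\|a\|\prec1$, then $a^TJ_{ts}X_0\prec1$ by independence. Consequently

$$a^T\delta_t\prec n^{-1}. \tag{A·8}$$

Consider the function $(\theta_1,\dots,\theta_q)\mapsto E\phi(Y,X^T\theta_1,\dots,X^T\theta_q)$. By (2·1) and Hölder's inequality, the norms of its gradient and Hessian are bounded by a polynomial in $\sum\|\theta_t\|$ that does not depend on $d$. Taylor's theorem, (A·8) and $\|\delta_t\|^2\prec n^{-1}$ show that adding one observation changes the prediction error by $\prec n^{-1}$.

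The inequality of Efron & Stein (1981) gives

$$\operatorname{var}\{f(S_k)\}\le\sum_iE\{f(S_k)-f(S_k\setminus i)\}^2.$$

Thus $\operatorname{var}(\tilde s_k)=O(n^{\eta-1})$ for every $\eta>0$, which proves (c). ∎

### *Proof of Theorem 6·2*

For each ordering, the test set is independent of the learning set. Averaging over orderings cannot increase the variance. Hence

$$\operatorname{var}(\mathrm{LT}_j)\le\operatorname{var}(\tilde s_{jh})+2m^{-1}E\{\tilde T(Z,S_{jh})^2\}. \tag{A·9}$$

Since $E(\mathrm{ELT})=E(\tilde s_n)$, (3·1) yields

$$E|\mathrm{ELT}-s_n|\le E|\tilde s_n-s_n|+\{\operatorname{var}(\tilde s_n)\}^{1/2}+(8en/m)^R\max_j\{\operatorname{var}(\mathrm{LT}_j)\}^{1/2}. \tag{A·10}$$

By Theorem 6·1, the first term has upper limit at most $\varepsilon$ and the second tends to zero. The third is $O(n^{cR-(1-c)/3})$. It tends to zero because $cR<1/4$ and $c\le1/8$. ∎

### *Proof of Theorem 6·3*

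Let $\tilde T$ come from $q$ steps of gradient descent from $\theta_0=0$, with step $\tau=(\lambda+M_0^2)^{-1}$ and $1\le q\le m/4$. Thus

$$\theta_t(S)=B\theta_{t-1}(S)+\tau n^{-1}\sum_{i\in S}X_iY_i,\qquad B=(1-\tau\lambda)I-\tau n^{-1}\sum_{i\in S}X_iX_i^T.$$

We may take $R=2q$. In this proof, constants do not depend on $q$.

On adding $Z_0$ to $S$ we have exactly

$$\delta_t=B\delta_{t-1}+\tau n^{-1}\kappa_tX_0,\qquad\kappa_t=Y_0-X_0^T\theta_{t-1}(S)-X_0^T\delta_{t-1}.$$

Define $W$ as in Lemma A2, with $S'=S$. Induction gives

$$\|\theta_t(S)\|+\|B\|^t\le(CM^2)^t,\qquad n^{1/2}\|\delta_t\|+|\kappa_t|\le(CM^2)^tW.$$

By (A·1) and $q\le n$, all these quantities have $L^8$ norm at most $C^q$.

Let $a$ be the gradient of $\theta\mapsto E(Y-X^T\theta)^2$ at $\theta_q(S)$, so that $\|a\|\le C\{1+\|\theta_q(S)\|\}$. The change in prediction error is

$$\tau n^{-1}\sum_{t\le q}\kappa_t\,a^TB^{q-t}X_0+\delta_q^TE(XX^T)\delta_q.$$

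As $a$ and $B$ are independent of $X_0$, its $L^2$ norm is at most $C^q/n$. The Efron–Stein inequality gives $\operatorname{var}(\tilde s_k)\le C^q/n$. Also $E\{\tilde T(Z,S_k)^2\}\le C^q$.

Use (A·7) on $\{M\le M_0\}$ and the Cauchy–Schwarz inequality on its complement. This gives

$$E|\tilde s_n-s_n|\le C(1-\tau\lambda)^q+C^qe^{-n/2}.$$

By (A·9) and (A·10), for some $C_1\ge e$,

$$E|\mathrm{ELT}-s_n|\le C_1(1-\tau\lambda)^q+(C_1n/m)^{2q}m^{-1/2}.$$

Choose $q=\lfloor\log m/\{8\log(C_1n/m)\}\rfloor$. The last term is then at most $m^{-1/4}$, and the theorem follows. If this choice gives $q=0$, the estimate zero suffices, because $E(s_n)\le C$. ∎

### *Proof of Theorem 6·4*

We construct two covariance spectra that cannot be distinguished from $m=\lfloor n^{1-c}\rfloor$ observations, but give different values of $s_n$. Throughout, $Y$ has the distribution in (6·1) and is independent of $X$.

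*Step 1: the spectra.* Let $P$ be the Chebyshev polynomial of degree $\nu$. For $\omega=0,1$, let $x_1^\omega,\dots,x_\nu^\omega\in[-1,1]$ be the roots of $P-\omega$, with multiplicity. Put

$$\alpha_i^\omega=(1-x_i^\omega)/4\in[0,\tfrac12].$$

The two polynomials differ only in their constant terms. By Newton's identities, the power sums of $\alpha^0$ and $\alpha^1$ agree in all degrees below $\nu$.

Let $f(s)=s^2/(bs+\lambda)^2$, $\mu=\lambda/b$ and $z=5+4\mu=\cosh\beta$, where $\beta>0$. For $\alpha=(1-x)/4$,

$$b^2f(1+\alpha)=1-\frac{8\mu}{z-x}+\frac{16\mu^2}{(z-x)^2}.$$

The difference between the sums $\sum_i(z-x_i^\omega)^{-1}$ for $\omega=1$ and $\omega=0$ is

$$\Delta(z)=\frac{P'(z)}{P(z)\{P(z)-1\}}.$$

Since $P(z)=\cosh\nu\beta$, as $\nu\to\infty$ we have

$$\Delta(z)\sim2\nu e^{-\nu\beta}/\sinh\beta,\qquad\Delta'(z)\sim-2\nu^2e^{-\nu\beta}/\sinh^2\beta.$$

Therefore, for all $\nu$ at least some $\nu_0$,

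$$\Gamma=\sum_i\{f(1+\alpha_i^1)-f(1+\alpha_i^0)\}=-b^{-2}\{8\mu\Delta(z)+16\mu^2\Delta'(z)\}\ge\nu e^{-\nu\beta}. \tag{A·11}$$

Fix $\nu=\max(\nu_0,\lfloor2/c\rfloor+1)$ and a small $\gamma\in(0,\frac12)$, to be chosen in Step 4. Put $J=\lfloor\gamma n/(2\nu)\rfloor$ and $d=2J\nu$.

Under hypothesis $\omega$, let $X\sim N(0,\Sigma)$ with $\Sigma=Q\Lambda_\omega Q^T$. The diagonal matrix $\Lambda_\omega$ contains $J\nu$ ones and $J$ copies of the list $1+\alpha^\omega$. Give the orthogonal matrix $Q$ the uniform prior distribution. Every resulting $F$ belongs to $\mathscr F_n$, since $K\ge2$.

*Step 2: the hypotheses cannot be distinguished.* After averaging over $Q$, the conditional law of the $m\times d$ design matrix given its Gram matrix $\mathbf X\mathbf X^T$ does not depend on the spectrum. It is therefore enough to compare Gram matrices.

The Gram matrix is distributed as $\sum_a\Lambda_{aa}G_aG_a^T$, with independent $G_a\sim N(0,I_m)$. Change the $J$ blocks one at a time. At each change, set aside the other $J-1$ blocks, whose independent contribution cannot increase the total variation distance.

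It remains to compare two samples of size $m$ in dimension $D=(J+1)\nu$, with covariance matrices $I+US_\omega U^T$. Here $S_\omega=\operatorname{diag}(\alpha^\omega)$, and $U$ is a uniformly distributed $D\times\nu$ matrix with orthonormal columns.

Let $L_\omega$ be the likelihood ratio of this mixture with respect to the standard normal law. For covariance matrices $I+H$ and $I+H'$, with $0\le H,H'\le\frac12I$, normal integration shows that the one-observation likelihood ratios have inner product $\det(I-HH')^{-1/2}$. Hence, under the standard normal law,

$$E(L_\omega L_{\omega'})=E\det(I-S_\omega AS_{\omega'}A^T)^{-m/2}, \tag{A·12}$$

where $A=U^TU'$ and $U'$ is an independent copy of $U$.

Expand $\det(I-tS_\omega AS_{\omega'}A^T)^{-m/2}$ in powers of $t$. The law of $A$ is unchanged by permuting rows or columns. So the expected coefficient of $t^j$ is a symmetric polynomial of degree $j$ in each of $\alpha^\omega$ and $\alpha^{\omega'}$. For $j<\nu$ it does not depend on $\omega$ or $\omega'$, by Step 1. These terms cancel in $E(L_0-L_1)^2$.

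The eigenvalues of $S_\omega AS_{\omega'}A^T$ lie in $[0,x]$, where $x=\|A\|^2/4\le\frac14$. The coefficients are therefore nonnegative and bounded by those of $(1-tx)^{-m\nu/2}$. With $N=m\nu/2+\nu$, Taylor's theorem bounds the sum of the remaining terms at $t=1$ by

$$(Nx)^\nu(1-x)^{-N}\le(Nx)^\nu e^{2Nx}.$$

The even moments of each $D^{1/2}A_{ij}$ are at most those of a standard normal variable. By Hölder's inequality,

$$E\exp\{D\|A\|^2/(4\nu^2)\}\le2^{1/2}.$$

Since $N/D\to0$, it follows that $E(L_0-L_1)^2=O\{(m/n)^\nu\}$ for fixed $\nu$ and $\gamma$. Adding over the $J$ changes, the total variation distance between the two hypotheses is

$$O\{n(m/n)^{\nu/2}\}=O(n^{1-c\nu/2})\to0. \tag{A·13}$$

*Step 3: the value of $s_n$.* In this step, constants do not depend on $\nu$, $\gamma$ or $Q$. The bounds on random quantities hold with probability tending to one as $n\to\infty$.

Given the responses, the vector $g_n$ of (A·6) is $N(0,\hat\sigma^2\Sigma/n)$, where $\hat\sigma^2=n^{-1}\sum\xi(Y_i)^2\to\sigma^2$. Thus both $\hat\theta$ and

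$$\tilde\theta=-(b\Sigma+\lambda I)^{-1}g_n$$

lie in a ball about zero of radius $C\gamma^{1/2}$.

The assumptions on $\ell$ imply that $\rho(y,0)=0$ and

$$|\rho(y,u)-\rho(y,u')|\le C(1+|u|+|u'|)|u-u'|. \tag{A·14}$$

For fixed $\theta$ in the ball, write $\rho=\rho(Y,X^T\theta)$. By (6·1), (A·14) and normality,

$$E\rho=\tfrac12b\,\theta^T\Sigma\theta+O(\gamma^{3/2}),\qquad E\rho^2\le C\gamma^{3/2},\qquad\|\rho\|_p\le Cp\gamma^{1/2}.$$

So, for $j\ge2$,

$$E\rho^j\le(E\rho^2)^{1/2}(E\rho^{2j-2})^{1/2}\le j!\,C\gamma^{5/4}(C\gamma^{1/2})^{j-2}.$$

By Bernstein's inequality, the sample mean of $\rho$ differs from $E\rho$ by at most

$$C\{(\gamma^{5/4}t/n)^{1/2}+\gamma^{1/2}t/n\},$$

except with probability $2e^{-t}$.

The ball has a $\gamma^2$-net whose log cardinality is at most $Cd\log(1/\gamma)$. Take $t$ to be twice this bound. By (A·1) and (A·14), passing from the net to the ball costs $O(\gamma^2)$. The uniform deviation is therefore $O[\gamma^{9/8}\{\log(1/\gamma)\}^{1/2}]$, which is $O(\gamma^{11/10})$.

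Consequently, apart from a term free of $\theta$, the criterion (2·2) equals

$$g_n^T\theta+\tfrac12\theta^T(b\Sigma+\lambda I)\theta+O(\gamma^{11/10})$$

uniformly on the ball. Strong convexity gives $\|\hat\theta-\tilde\theta\|=O(\gamma^{11/20})$.

The law of large numbers for weighted $\chi^2$ variables gives

$$\tilde\theta^T\Sigma\tilde\theta=\sigma^2n^{-1}\operatorname{tr}f(\Lambda_\omega)+o_p(1).$$

Now use the last condition of (6·1), the polynomial growth of $\phi$ and $E(X)=0$. We obtain

$$s_n=b_0+\tfrac12b_2\sigma^2n^{-1}\operatorname{tr}f(\Lambda_\omega)+O(\gamma^{21/20}). \tag{A·15}$$

*Step 4: separation.* In the limit, the leading terms of (A·15) under the two hypotheses differ by $|b_2|\sigma^2\gamma\Gamma/(4\nu)$. By (A·11) this is at least a constant times $\gamma e^{-\nu\beta}$.

Choose $\gamma=e^{-C'\nu}$ with $C'$ sufficiently large. Then, with probability tending to one, $s_n$ lies in one of two fixed intervals according to the hypothesis. The distance between the intervals is at least $e^{-C\nu}$.

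By (A·13), any estimate falls on the wrong side of the midpoint between them with probability at least $\frac12-o(1)$ under one of the hypotheses. Its maximum mean absolute error is therefore at least $\frac14e^{-C\nu}-o(1)$. Since $\nu\le(\nu_0+3)/c$, the theorem follows. ∎

### *Proof of Corollary 6·5*

For (a), apply Theorem 6·2 with $\varepsilon=1/j$ and $v=1$, obtaining an exponent $c_j$. For all large $n$, the resulting estimate uses at most $m$ observations, has error at most $2/j$, and takes at most $nd/j$ operations. Let $j$ increase sufficiently slowly with $n$. Conversely, if $\log m/\log n$ does not tend to one, then $m\le n^{1-c}$ along a subsequence for some $c\in(0,1)$, and Theorem 6·4 applies.

For (b), choose the rule with the smallest estimate. Its excess error is at most twice the sum of the absolute estimation errors, whose mean tends to zero by (a).

Part (c) follows from Theorems 6·3 and 6·4. ∎
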